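\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}

\title{Sharp Scaling Thresholds for Recovering the Environment\\ from the Weights of Neural Actor Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the final weights of the online neural actor-critic algorithm reveal about the Markov decision process on which it was trained. Both networks are shallow, have $N$ hidden units and are scaled by $1/N^\beta$ with $\beta\in(1/2,1)$. Throughout this range the outputs have the same limit, and the distribution of the trained weights converges to that of the initial weights. Nevertheless there is a phase transition. For a generic environment with at least two actions, the rewards and the transition probabilities can be recovered locally from the weights of a single run if and only if $\beta>3/4$, and the optimal error is of order $N^{3/2-2\beta}$. With one action, so that only the critic learns, the threshold is $5/6$ and the optimal error is of order $N^{5/2-3\beta}$. For every $\beta\in(1/2,1)$ we also characterize the pairs of environments that any test based on the weights can tell apart. The main tool is a proof, by time reversal, that the joint law of all $N$ trained units and an explicit product measure are mutually contiguous.
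\end{abstract}

\section{Introduction}

Actor-critic algorithms are called model-free because they never estimate the transition probabilities of their environment. They keep only a policy and a value function. In practice both are neural networks, whose trained weights are stored and often released. We ask how much of the environment can be read from these weights.

We consider the online algorithm analyzed by Georgoudios, Sirignano and Spiliopoulos \cite{GSS}, whose actor and critic networks are
\begin{equation}\label{networks}
P^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N B^i\sigma(U^i\cdot(x,a)),\qquad
Q^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N C^i\sigma(W^i\cdot(x,a)).
\end{equation}
They expand the outputs and the empirical measures of the weights in powers of $N^{\beta-1}$. One more term appears each time $\beta$ crosses one of the values $\frac34,\frac56,\frac78,\dots$. Their expansion quantifies the uncertainty about the networks when the environment is known. We reverse the question. An observer knows the algorithm and sees the weights after $\lfloor NT\rfloor$ steps, but sees neither the initial weights nor the samples. To leading order this observer learns little. The limit outputs have fewer degrees of freedom than the environment, and the limit distribution of the weights is the initial one.

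Our main result, Theorem \ref{main}, locates the point at which the correction terms give the environment away. For generic environments and input encodings, the best possible error for local estimation of all rewards and transition probabilities is of order
\[
\min\{1,N^{\frac32-2\beta}\}\quad\text{with at least two actions},\qquad
\min\{1,N^{\frac52-3\beta}\}\quad\text{with one action}.
\]
Theorem \ref{staircase} gives a statistical meaning to all the thresholds of \cite{GSS}. If $\beta\in(\frac{2n-1}{2n},\frac{2n+1}{2n+2}]$, two environments can be told apart from the weights exactly when one of the first $n$ corrections to the empirical measures differs. For $\beta\le\frac34$ this happens exactly when the limit outputs differ. Thus raising $\beta$, which \cite{GSS} recommends because it lowers the variance, also exposes the environment.

The mechanism is the following. All hidden units are moved by one finite-dimensional path, the accumulated temporal difference error and policy gradient. The $j$th correction involves the $j$-fold iterated integrals of this path. The first sees only its endpoint. The second sees its signed areas, which record the order in which the state-action pairs were learned.

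The limit equations for $\beta=\frac12$ are due to Lam, Sirignano and Wang \cite{LSW}, and expansions in $N^{\beta-1}$ were developed for regression in \cite{SY}. Earlier results on recovering a model from a model-free agent use its outputs. Richens et al.\ \cite{RABE} extract the transition kernel from a policy that is competent on many goals. Adamczyk \cite{Ad} and Letcher et al.\ \cite{Le} invert the Bellman equation; for general stochastic dynamics, \cite{Le} uses as many goals as there are states. Batra \cite{Ba} describes the ambiguity left by optimal actions. Here there is one unknown reward and the dynamics are stochastic. In supervised learning, Loo et al.\ \cite{Loo} reconstruct training data in the kernel regime, but they require the initial weights. Gl\"uckstad, Mu\c ca Cirone and Teichmann \cite{GMT} recover iterated integrals of a control from its flow along neural vector fields. We use the same expansion of the flow, but we observe only one sample from the image of a density under it.

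There are three main difficulties. First, a lower bound must cover every statistic of the $N$ units, and limit theorems for empirical measures do not do this. Relative entropy bounds for particle systems, as in \cite{BZ,JW}, give one direction of contiguity, and we need the other. Second, the samples depend on the initial weights through the policy, so we cannot condition on them and keep the units independent. We resolve both points by running the algorithm backwards and comparing path densities, an idea taken from the fluctuation identity of Crooks \cite{Cr}. Third, we must show that finitely many iterated integrals determine the environment locally, whatever its size. We reduce this to an explicit interpolation problem.

Section \ref{S:model} describes the model and Section \ref{S:results} states the results. Contiguity is proved in Section \ref{S:contiguity}. Section \ref{S:terms} studies the expansion terms, Section \ref{S:rank} studies the limit equations, and Section \ref{S:main} completes the proof of the main theorem. The appendix contains three auxiliary lemmas. No result of \cite{GSS} is used in the proofs.

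\section{The Actor-Critic Model and Assumptions}\label{S:model}

Let $\mathcal X\subset\R^{d_x}$ and $\mathcal A\subset\R^{d_a}$ be finite. We call the list of vectors that represent the states and actions the \emph{encoding}. Write $\Xi=\mathcal X\times\mathcal A$, $q=|\mathcal X|$ and $d=|\Xi|$. We fix a discount factor $\gamma\in(0,1)$, a rate $\alpha>0$, a horizon $T>0$ and a distribution $\rho_0$ on $\Xi$, whose state marginal is also denoted by $\rho_0$. The observer knows these data and the encoding.

\begin{assumption}\label{A1}
We have $q\ge2$ and $\rho_0>0$. The environment $M=(r,p)$ belongs to the set $\mathfrak M$ of rewards $r:\Xi\to(-1,1)$ and transition probabilities $p(x'|\xi)>0$. This is an open convex set of dimension $dq$.
\end{assumption}

\begin{assumption}\label{A2}
The activation $\sigma$ and all its derivatives are bounded. The pairs $(C_0^i,W_0^i)$ and $(B_0^i,U_0^i)$ are all independent, with a known density $v_0(c,w)=\varrho_1(c)\varrho_2(w)$ that is even in $c$. This density is positive on the product of a bounded open interval and an open ball, both centered at zero, and it vanishes elsewhere. Its square root is smooth on the whole space. The first two derivatives of $\log v_0$ are bounded by a constant times a power of the inverse distance to the boundary.
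\end{assumption}

These two assumptions hold throughout. The next one is used only to construct estimators.

\begin{assumption}\label{A3}
The activation is the sigmoid or $\tanh$. On its ball, $\varrho_2(w)=e^{-\Psi(|w|^2)}$ for a rational function $\Psi$. Moreover $d_x\ge3$ and $d_a\ge2$.
\end{assumption}

An admissible density is $v_0\propto\exp\bigl(-\frac1{1-c^2}-\frac1{1-|w|^2}\bigr)$.

Set $\eps=N^{\beta-1}$, $K=\lfloor NT\rfloor$ and $t_k=k/N$. We merge the $i$th units of the two networks into $z^i=(C^i,W^i,B^i,U^i)$, whose initial density is $\varrho=v_0\otimes v_0$, and we put $\mathcal O=\{\varrho>0\}$. The outputs \eqref{networks} after $k$ steps are
\[
X_k=(Q_k,P_k)=\frac1{\eps N}\sum_{i=1}^N\phi(z^i_k),\qquad
\phi(c,w,b,u)=\bigl((c\sigma(w\cdot\xi))_{\xi\in\Xi},(b\sigma(u\cdot\xi))_{\xi\in\Xi}\bigr).
\]
For $X=(Q,P)$, let $f(x,\cdot)=\mathrm{Softmax}(P(x,\cdot))$ and $g=\eta_t/|\mathcal A|+(1-\eta_t)f$. The exploration rate and the actor's learning rate are
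\[
\eta_t=\frac1{1+\log^2(1+t)},\qquad \zeta_t=\frac1{1+t}.
\]
The critic and actor samples $s_k=(\xi_k,\tilde\xi_k)$ start from $\rho_0\otimes\rho_0$, independently of the weights. Given the past, $s_{k+1}$ has law $\mathsf P_{t_k,X_k}(s_k,\cdot)$, where
\[
\mathsf P_{t,X}(s,s')=p(x'|\xi)\,g(\xi')\,\bigl[\gamma p(\tilde x'|\tilde\xi)+(1-\gamma)\rho_0(\tilde x')\bigr]\,g(\tilde\xi').
\]
Let $\nabla\phi$ be the matrix whose columns are the gradients of the components of $\phi$, and let $\mathbf e_\xi$ be the coordinate vectors of $\R^\Xi$. The updates are
\begin{equation}\label{update}
z^i_{k+1}=z^i_k+\frac\eps N\nabla\phi(z_k^i)H_k,\qquad H_k=H(t_k,X_k,s_k,s_{k+1}),
\end{equation}
\[
H(t,X,s,s')=\Bigl(\alpha\bigl[r(\xi)+\gamma Q(\xi')-Q(\xi)\bigr]\mathbf e_\xi,\ \
\zeta_tQ(\tilde\xi)\Bigl[\mathbf e_{\tilde\xi}-\sum_af(\tilde x,a)\mathbf e_{(\tilde x,a)}\Bigr]\Bigr).
\]
This is the algorithm of \cite{GSS}, with learning rates $\alpha N^{2\beta-2}$ and $\zeta_{t_k}N^{2\beta-2}$. We denote by $\mathbb L^N_M$ the law of $(z^1_K,\dots,z^N_K)$. The empirical measures of the critic and actor units at step $K$ are $v^N_T$ and $\mu^N_T$.

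\begin{definition}
Two environments $M,M'$ are \emph{distinguishable} if $d_{TV}(\mathbb L^N_M,\mathbb L^N_{M'})\to1$, that is, if some test based on the final weights has vanishing error probabilities. They are \emph{confusable} if $\limsup_N d_{TV}(\mathbb L^N_M,\mathbb L^N_{M'})<1$. We use the same terms when $M'$ depends on $N$.
\end{definition}

We write $Z_N=O_P(a_N)$ if $Z_N/a_N$ is tight. Two sequences of laws are \emph{mutually contiguous} if any sequence of events whose probabilities tend to zero under one of them does so under the other.

\section{Main Results}\label{S:results}

Define
\[
m=\begin{cases}2,&|\mathcal A|\ge2,\\3,&|\mathcal A|=1,\end{cases}\qquad
\beta_*=1-\frac1{2m},\qquad \mathfrak r_N=\eps^{-m}N^{-1/2}=N^{m(1-\beta)-\frac12}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. For Lebesgue almost every encoding and almost every $M\in\mathfrak M$, the following statements are true.
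\begin{enumerate}
\item If $\frac12<\beta\le\beta_*$, then $M$ lies on a smooth submanifold of $\mathfrak M$ of positive dimension, all of whose points are confusable with $M$.
\item If $\beta_*<\beta<1$, then each compact subset of $\mathfrak M$ contains only finitely many environments that are not distinguishable from $M$. Moreover, there are a closed ball $\mathcal U$ around $M$ and functions $\hat M_N$ of the final weights such that, for every sequence $M_N\in\mathcal U$,
\[
|\hat M_N-M_N|=O_P(\mathfrak r_N)\quad\text{under }\mathbb L^N_{M_N}.
\]
\item This rate is optimal. If $\beta_*<\beta<1$, there is a sequence $M_N$ that is confusable with $M$ and satisfies $|M_N-M|=\mathfrak r_N$ for large $N$.
\end{enumerate}
Statements 1 and 3 hold for every encoding and without Assumption \ref{A3}.
\end{theorem}

\begin{remark}
The recovery is local: we do not exclude isolated distant environments that are confusable with $M$. The constants are not quantified. The lower bounds use the smoothness of $v_0$ at the edge of its support and the secrecy of the initial weights. They do not cover uniform or truncated normal initializations.
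\end{remark}

The proof rests on two theorems that need no genericity.

\subsection{The joint law of the trained units}

Let $\mathsf m_{t,X}$ be the stationary law of $\mathsf P_{t,X}$, and let
\[
\bar H(t,X)=\sum_{s,s'}\mathsf m_{t,X}(s)\mathsf P_{t,X}(s,s')H(t,X,s,s').
\]
Regarding $\eps\in[-1,1]$ as a free parameter, consider the deterministic system
\begin{equation}\label{flow}
\partial_t\Phi^\eps_t=\eps\nabla\phi(\Phi^\eps_t)\dot Y^\eps_t,\qquad
\dot X^\eps_t=\bigl\langle(\nabla\phi^\top\nabla\phi)\circ\Phi^\eps_t,\varrho\bigr\rangle\dot Y^\eps_t,\qquad
\dot Y^\eps_t=\bar H(t,X^\eps_t),
\end{equation}
with $\Phi^\eps_0=\mathrm{id}$ and $X_0^\eps=Y^\eps_0=0$. It satisfies $\eps X^\eps_t=\langle\phi\circ\Phi^\eps_t,\varrho\rangle$. The flow acts separately on the two networks, so the image of $\varrho$ under $\Phi_T^\eps$ is a product $\varrho^\eps_M=v^\eps_M\otimes\mu^\eps_M$. We call $Y^\eps=(Y^{\eps,\mathrm c},Y^{\eps,\mathrm a})$ the \emph{control}. At $\eps=0$ we obtain the kernel limit
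\[
X^0_t=(AY^{0,\mathrm c}_t,AY^{0,\mathrm a}_t),\qquad
A_{\xi\xi'}=\bigl\langle\sigma(w\cdot\xi)\sigma(w\cdot\xi')+c^2\sigma'(w\cdot\xi)\sigma'(w\cdot\xi')\,\xi\cdot\xi',v_0\bigr\rangle .
\]

\begin{theorem}\label{contiguity}
Let $\beta\in(\frac12,1)$, $\eps=N^{\beta-1}$, and let $M_N$ stay in a compact subset of $\mathfrak M$. Then $\mathbb L^N_{M_N}$ and $(\varrho^\eps_{M_N})^{\otimes N}$ are mutually contiguous.
\end{theorem}

Contiguity preserves tightness, and the $\varrho^\eps_M$ are supported in a fixed ball. Hence for every continuous $h$,
\begin{equation}\label{rootN}
\langle h,v_T^N\rangle=\langle h,v^\eps_{M_N}\rangle+O_P(N^{-1/2}),\qquad
\langle h,\mu_T^N\rangle=\langle h,\mu^\eps_{M_N}\rangle+O_P(N^{-1/2}).
\end{equation}

\subsection{The visible terms of the expansion}

Let $v_M^{(j)}$ and $\mu_M^{(j)}$ be the Taylor coefficients of $v^\eps_M$ and $\mu^\eps_M$ at $\eps=0$. By \eqref{rootN}, these are the terms in the expansion of the empirical measures in powers of $N^{\beta-1}$.

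\begin{theorem}\label{staircase}
Let $n\ge1$, $\beta\in(\frac{2n-1}{2n},\frac{2n+1}{2n+2}]$ and $M,M'\in\mathfrak M$. If $(v^{(j)}_M,\mu^{(j)}_M)\ne(v^{(j)}_{M'},\mu^{(j)}_{M'})$ for some $j\le n$, then $M$ and $M'$ are distinguishable. Otherwise they are confusable. In particular, for $\beta\in(\frac12,\frac34]$ they are distinguishable if and only if their limit outputs $X_T^0$ differ.
\end{theorem}

\section{Contiguity of the Trained Weights}\label{S:contiguity}

Constants in this section are uniform over $|\eps|\le1$ and over compact subsets of $\mathfrak M$. We write $\Phi_t$ for $\Phi^\eps_t$.

\subsection{Pre-Limit Bounds}\label{SS:bounds}

Let $c_k=\max_i|C_k^i|$. Since $\eps|Q_k|\le Cc_k$, equation \eqref{update} gives $c_{k+1}\le c_k+C(1+c_k)/N$. So $c_k$, then $\eps|H_k|$, and then all the weights are bounded by a deterministic constant for $k\le K$. It follows that $|Q_{k+1}-Q_k|\le C(1+|Q_k|)/N$, and hence $|Q_k|\le C$ on the event $|Q_0|\le1$. This event has probability tending to one, because $\E|Q_0|^2\le CN^{1-2\beta}$. The same argument bounds $X^\eps_t$, and $\Phi_t(z)$ for $z\in\mathcal O$.

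Take an odd function in $C_b^\infty(\R)$ that is the identity on a large interval. Apply it to the factors $c,b$ in $\phi$ and to the entries of $Q$ in $H$. This changes $\mathbb L^N_M$ by $o(1)$ in total variation, and it does not change $\varrho^\eps_M$, $X^\eps$ or $Y^\eps$. From now on we therefore assume that $\phi$, $H$ and their derivatives are bounded. In particular,
\begin{equation}\label{slow}
|X_{k+1}-X_k|\le C/N
\end{equation}
for all weights and samples. For $t\le T$, the entries of $\mathsf P_{t,X}$ and $\mathsf m_{t,X}$ are bounded below and Lipschitz in $(t,X)$.

For each $j$, system \eqref{flow} is now a smooth differential equation for $(\Phi-\mathrm{id},X,Y)$ in the Banach space $C_b^j\times\R^{4d}$. Gr\"onwall's inequality bounds the derivatives of $\Phi_t$ and $\Phi_t^{-1}$, so the solution exists on $[0,T]$ and is smooth in $(\eps,M)$. Consequently
\begin{equation}\label{sqrt}
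\sqrt{\varrho^\eps_M}=\bigl(\sqrt\varrho\circ\Phi_T^{-1}\bigr)\,\bigl(\det D\Phi_T^{-1}\bigr)^{1/2}
\end{equation}
is smooth in $(\eps,M,z)$ and vanishes outside a $C|\eps|$-neighborhood of $\mathcal O$.

\subsection{The Time-Reversed Algorithm}

For fixed $(s_k,s_{k+1})$, step $k$ of \eqref{update} is a map $\mathsf F_k$ of $\mathbf z=(z^1,\dots,z^N)$. Let
\[
E_k(z)=z+\frac\eps N\nabla\phi(z)H_k,\qquad E=E_{K-1}\circ\dots\circ E_0,
\]
where $H_k$ is frozen at its realized value. Then $z^i_K=E(z^i_0)$ and
\[
\frac{\partial\mathsf F_k^i}{\partial z^j}=\one_{\{i=j\}}DE_k(z^i)+\frac1{N^2}\nabla\phi(z^i)\,\partial_XH\,\nabla\phi(z^j)^\top .
\]
As operators on $\mathbf z$, the first term is $I+O(1/N)$, while the second has norm $O(1/N)$ and rank at most $2d$. For large $N$, therefore, $\mathsf F_k$ is a global diffeomorphism and
\[
\det D\mathsf F_k=(1+O(1/N))\prod_i\det DE_k(z^i).
\]
So the whole run is a function of $(\mathbf z_K,s_0,\dots,s_K)$. Write $\mathsf P_k,\mathsf m_k$ for the values at $(t_k,X_k)$. Under the algorithm these variables have density
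\[
\mathsf f=e^{O(1)}\prod_i\frac{\varrho(z^i_0)}{\det DE(z^i_0)}\;\rho_0(\xi_0)\rho_0(\tilde\xi_0)\prod_{k<K}\mathsf P_k(s_k,s_{k+1}).
\]

We define a second law on the same variables. Draw $\mathbf z_K$ from $(\varrho^\eps_M)^{\otimes N}$, and then draw $s_K$ from $\mathsf m_K$. Given $(\mathbf z_{k+1},s_{k+1})$, draw $s_k$ with probability
\[
\mathsf m_{k+1}(s_k)\,\mathsf P_{k+1}(s_k,s_{k+1})\big/\mathsf m_{k+1}(s_{k+1}),
\]
and put $\mathbf z_k=\mathsf F_k^{-1}(\mathbf z_{k+1})$. After regrouping the factors, the density of this backward law is
\[
\mathsf b=\prod_i\varrho^\eps_M(z^i_K)\;\mathsf m_0(s_0)\prod_{k<K}\frac{\mathsf m_{k+1}(s_k)}{\mathsf m_k(s_k)}\,\mathsf P_{k+1}(s_k,s_{k+1}).
\]
By \eqref{slow}, the ratios $\mathsf m_{k+1}/\mathsf m_k$ and $\mathsf P_{k+1}/\mathsf P_k$ are $1+O(1/N)$. Hence, with a deterministic bound on the error,
\begin{equation}\label{ratio}
\log\frac{\mathsf f}{\mathsf b}=\sum_{i=1}^N\log\frac{\varrho(z_0^i)}{\varrho^\eps_M(z_K^i)\det DE(z_0^i)}+O(1).
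\end{equation}

\subsection{Analysis of the Control Error}

Under $\mathsf f$ put $y^i=z^i_0$, and under $\mathsf b$ put $y^i=\Phi_T^{-1}(z^i_K)$. In both cases the $y^i$ are independent with density $\varrho$. Let $\Delta_k=\frac1N\sum_{l<k}H_l-Y^\eps_{t_k}$.

\begin{lemma}\label{control}
Under both $\mathsf f$ and $\mathsf b$, we have $\E\max_{k\le K}|\Delta_k|\le C/(\eps\sqrt N)$.
\end{lemma}

\begin{proof}
Let $R_k=\frac1N\sum_i\phi(\Phi_{t_k}(y^i))-\langle\phi\circ\Phi_{t_k},\varrho\rangle$. Then $\E|R_k|\le CN^{-1/2}$ and
\[
X_k-X^\eps_{t_k}=\frac1{\eps N}\sum_i\bigl[\phi(z_k^i)-\phi(\Phi_{t_k}(y^i))\bigr]+\frac{R_k}\eps .
\]
Consider $\mathsf f$, and put $\Delta_k^*=\max_{l\le k}|\Delta_l|$. Lemma \ref{stability} gives
\begin{equation}\label{Xerror}
|X_k-X^\eps_{t_k}|\le C(\Delta_k^*+1/N)+|R_k|/\eps .
\end{equation}
We also have
\[
\Delta_k=\frac1N\sum_{l<k}\bigl[H_l-\bar H(t_l,X_l)\bigr]+\frac1N\sum_{l<k}\bigl[\bar H(t_l,X_l)-\bar H(t_l,X^\eps_{t_l})\bigr]+O(1/N).
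\]
By Lemma \ref{poisson}, the maximum of the first term over $k$ has expectation at most $CN^{-1/2}$. Thus $\Delta^*_k\le\mathcal R+\frac CN\sum_{l<k}\Delta_l^*$ for a random variable $\mathcal R$ with $\E\mathcal R\le C/(\eps\sqrt N)$. Gr\"onwall's inequality gives the claim.

Now consider $\mathsf b$, and put $\Delta_k^*=\max_{l\ge k}|\Delta_K-\Delta_l|$. The second bound of Lemma \ref{stability} again gives \eqref{Xerror}. By \eqref{slow},
\begin{align*}
\Delta_K-\Delta_k={}&\frac1N\sum_{l>k}\bigl[H(t_l,X_l,s_{l-1},s_l)-\bar H(t_l,X_l)\bigr]\\
&+\frac1N\sum_{l>k}\bigl[\bar H(t_l,X_l)-\bar H(t_l,X^\eps_{t_l})\bigr]+O(1/N).
\end{align*}
For the stationary reversed chain with frozen parameters, $(s_{l-1},s_l)$ has law $\mathsf m(s)\mathsf P(s,s')$, so the mean of $H$ is again $\bar H$. Lemma \ref{poisson}, applied in reversed time, bounds the first sum. Gr\"onwall's inequality, started at $k=K$, completes the proof.
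\end{proof}

\subsection{Proof of Theorem \ref{contiguity}}

By Lemmas \ref{control} and \ref{stability}, $\|E-\Phi_T\|_{C^j}=O_P(N^{-1/2})$ for every $j$, under both laws. Define a random vector field $u$ by
\[
\mathrm{id}+u=E^{-1}\circ\Phi_T\quad\text{under }\mathsf b,\qquad
\mathrm{id}+u=\Phi_T^{-1}\circ E\quad\text{under }\mathsf f .
\]
The derivatives of $E^{\pm1}$ and $\Phi_T^{\pm1}$ are bounded, so $\|u\|_{C^j}=O_P(N^{-1/2})$ for every $j$. By the change of variables formula, the sum in \eqref{ratio} equals
\begin{equation}\label{loglik}
\sum_{i=1}^N\log\frac{\varrho(y^i+u(y^i))\det(I+Du(y^i))}{\varrho(y^i)}
\end{equation}
under $\mathsf b$, and it equals the negative of \eqref{loglik} under $\mathsf f$. By Lemma \ref{likelihood}, $\log(\mathsf f/\mathsf b)=O_P(1)$ under both laws. For any event $\mathcal E$ and any $L>0$,
\[
\mathsf b(\mathcal E)\le L\,\mathsf f(\mathcal E)+\mathsf b(\mathsf b/\mathsf f>L),
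\]
and the same holds with $\mathsf f$ and $\mathsf b$ exchanged. The two laws are therefore mutually contiguous, and so are their $\mathbf z_K$-marginals. \qed

\section{Analysis of the Expansion Terms}\label{S:terms}

\subsection{Proof of Theorem \ref{staircase}}

\begin{lemma}\label{hellinger}
Let $M_N$ stay in a compact subset of $\mathfrak M$ and have the same coefficients $v^{(j)},\mu^{(j)}$ as $M$ for $j\le n$. If $\eps^{n+1}|M_N-M|=O(N^{-1/2})$, then $M_N$ and $M$ are confusable.
\end{lemma}

\begin{proof}
On $\mathcal O$, the Taylor coefficients of \eqref{sqrt} up to order $n$ in $\eps$ are determined by those of $\varrho^\eps_M$. Outside the closure of $\mathcal O$ they vanish. Since $\partial_\eps^{n+1}\sqrt{\varrho_M^\eps}$ is Lipschitz in $M$, Taylor's formula gives
\[
\Bigl\|\sqrt{\varrho^\eps_{M_N}}-\sqrt{\varrho^\eps_M}\Bigr\|_{L^2}\le C\eps^{n+1}|M_N-M|\le CN^{-1/2}.
\]
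So the $N$-fold products have Hellinger affinity at least $(1-C/N)^N$, and their total variation distance stays away from one. Suppose a test separated $\mathbb L^N_{M_N}$ from $\mathbb L_M^N$ with vanishing errors along a subsequence. By Theorem \ref{contiguity} it would also separate the products, which is impossible.
\end{proof}

In the range of Theorem \ref{staircase} we have $\eps^{n+1}\le N^{-1/2}$ and $\eps^n\sqrt N\to\infty$. If the first $n$ coefficients agree, Lemma \ref{hellinger} applies. Otherwise let $j\le n$ be the first order at which they differ, and choose a continuous $h$ that detects the difference. The corresponding means in \eqref{rootN} differ by at least $c\eps^j$, which is much larger than $N^{-1/2}$. Hence the environments are distinguishable.

The first Taylor coefficient of $\varrho^\eps_M$ is $-\dv(\varrho\,\nabla\phi\,Y_T^0)$. Its integral against $\phi$ is $X_T^0$, so it determines $X^0_T$. Conversely, if two environments have the same $X_T^0$, then the difference $y$ of their vectors $Y^0_T$ satisfies $\langle|\nabla\phi\,y|^2,\varrho\rangle=0$. So their first coefficients agree. This proves the last assertion. \qed

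\subsection{Recovery of the Iterated Integrals}

The signature of a Lipschitz path $Y$ in $\R^\Xi$ is the formal series
\[
1+\sum_{j\ge1}\sum_{\xi_1,\dots,\xi_j}S^{\xi_1\cdots\xi_j}(Y)\,\xi_1\cdots\xi_j,\qquad
S^{\xi_1\cdots\xi_j}(Y)=\int_{0<\tau_1<\dots<\tau_j<T}dY^{\xi_1}_{\tau_1}\cdots dY^{\xi_j}_{\tau_j},
\]
in the noncommuting letters $\xi\in\Xi$. By Chen's theorem \cite{Ch}, its logarithm is a Lie series. Let $\mathfrak g$ be the space of Lie polynomials of degree at most $m$, and let $\Log Y\in\mathfrak g$ be the truncated logarithm. Let $\mathsf d_\lambda$ multiply the part of degree $j$ by $\lambda^j$. Our target is
\[
\mathsf S_0(M)=(\Log Y^{0,\mathrm c},\Log Y^{0,\mathrm a}).
\]

The units of one network move along the vector fields
\[
V_\xi=\sigma(w\cdot\xi)\,\partial_c+c\,J_\xi,\qquad J_\xi=\sigma'(w\cdot\xi)\,\xi\cdot\nabla_w .
\]
Substituting $V_\xi$ for each letter of $\ell\in\mathfrak g$ gives a vector field $V_\ell$.

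We say that the encoding is \emph{in general position} if every set of at most $m+1$ inputs is linearly independent and no two inputs are orthogonal. This holds for almost every encoding when $d_x\ge3$ and $d_a\ge2$. Indeed, let $m=2$. Three generic states are linearly independent, so a relation among three inputs can involve only one state. It is then excluded by the affine independence of three generic actions. For $m=3$ there is one action, which is nonzero, and four generic states are affinely independent.

\begin{lemma}\label{visible}
Let Assumption \ref{A3} hold and let the encoding be in general position. If $\ell\in\mathfrak g$ and $\dv(v_0V_\ell)=0$, then $\ell=0$.
\end{lemma}

\begin{proof}
Write $V_\ell=(V^c,V^w)$. Where $v_0>0$, we have
\[
\dv V_\ell+V^c(\log\varrho_1)'(c)=2\Psi'(|w|^2)\,w\cdot V^w .
\]
Fix $c$, and write $2\Psi'=\Psi_1/\Psi_2$ with nonzero polynomials $\Psi_1,\Psi_2$. The left side and $V^w$ are polynomials in the functions $\sigma(w\cdot\xi)$. Clearing denominators gives
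\[
\Psi_2(|w|^2)F_0(w)=\Psi_1(|w|^2)\sum_{i\ge1}w_iF_i(w).
\]
Here each $F_i$ is a finite linear combination of exponentials $e^{\lambda\cdot w}$, and $(F_i)_{i\ge1}$ is $V^w$ multiplied by a positive function. Distinct exponentials are linearly independent over the polynomials. The coefficient of each exponential is even in $w$ on the left and odd on the right, so it vanishes. Thus $V^w=0$.

Suppose that $\ell\ne0$, and let $\ell_j$ be its nonzero part of highest degree $j$. The coefficient of $c^j$ in $V^w$ is the field $J_{\ell_j}$ obtained by substituting the $J_\xi$. So $J_{\ell_j}=0$, also for complex $w$ by meromorphic continuation.

Let $\Sigma$ be any set of at most $m$ letters. The function $\sigma'$ has a double pole at some $z_*\in\mathbb C$. By general position, there is a complex $w_*$ such that $w_*\cdot\xi=z_*$ for $\xi\in\Sigma$, while $w_*\cdot\xi$ is not a pole for $\xi\notin\Sigma$. Put $w=w_*+\tau v$ and $u_\xi=v\cdot\xi$, and let $\tau\to0$ on the set where all $u_\xi\ne0$. In the variable $v$, the field $\tau^3J_\xi$ converges locally with all derivatives. The limit is zero for $\xi\notin\Sigma$. For $\xi\in\Sigma$ it is a fixed nonzero multiple of $\hat J_\xi=u_\xi^{-2}\,\xi\cdot\nabla_v$. Hence the part of $\ell_j$ that uses only letters in $\Sigma$ vanishes on the fields $\hat J_\xi$.

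For $a,b,e\in\Sigma$ we compute
\begin{gather*}
\hat J_bv=u_b^{-2}\,b,\qquad \hat J_a\hat J_bv=-2(a\cdot b)\,u_a^{-2}u_b^{-3}\,b,\\
\hat J_e\hat J_a\hat J_bv=(a\cdot b)\,u_e^{-2}\bigl[4(e\cdot a)u_a^{-3}u_b^{-3}+6(e\cdot b)u_a^{-2}u_b^{-4}\bigr]\,b .
\end{gather*}
The vectors $b\in\Sigma$ are linearly independent, the $u_b$ are independent variables, and the inner products are nonzero. For $j\le2$, every coefficient of $\ell_j$ must therefore vanish. For $j=3$ and $a\ne b$, the term $u_e^{-2}u_a^{-3}u_b^{-3}\,b$ arises only from the word $eab$, so this word has coefficient zero. A homogeneous Lie polynomial of degree three is invariant under reversal of words and contains no word $bbb$. So the words $ebb$ have coefficient zero too. Since $\Sigma$ was arbitrary, $\ell_j=0$, a contradiction.
\end{proof}

\begin{proposition}\label{probe}
Under the hypotheses of Lemma \ref{visible}, let $M$ range over a compact subset of $\mathfrak M$. The map $\mathsf S_0$ extends to a smooth function $\mathsf S_\eps(M)$ of $(\eps,M)$ for small $\eps$. There is a statistic $\hat{\mathsf S}_N$ of the final weights such that, along any sequence $M_N$ in this set,
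\[
\hat{\mathsf S}_N=\mathsf S_\eps(M_N)+O_P(\mathfrak r_N)\quad\text{under }\mathbb L^N_{M_N}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{visible} and the Weierstrass theorem, the functionals $\ell\mapsto\langle V_\ell h,v_0\rangle$, with $h$ a polynomial, separate the points of $\mathfrak g$. They therefore span its dual. So there is a $\mathfrak g$-valued polynomial $h$ with $\langle V_\ell h,v_0\rangle=\ell$ for all $\ell\in\mathfrak g$. Let $e^{V_\ell}$ be the time-one flow of $V_\ell$, and put $\mathsf G(\ell)=\langle h\circ e^{V_\ell},v_0\rangle$. Then $D\mathsf G(0)=I$, so $\mathsf G$ has a smooth local inverse.

Iterating the fundamental theorem of calculus along \eqref{flow} gives
\begin{equation}\label{chen}
\langle h,v_M^\eps\rangle=\sum_{j=0}^m\eps^j\sum_{\xi_1,\dots,\xi_j}S^{\xi_1\cdots\xi_j}(Y^{\eps,\mathrm c})\,\langle V_{\xi_1}\cdots V_{\xi_j}h,v_0\rangle+O(\eps^{m+1}).
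\end{equation}
Expanding $h\circ e^{V_\ell}$ as $\sum_jV_\ell^jh/j!$ shows that this equals $\mathsf G(\mathsf d_\eps\Log Y^{\eps,\mathrm c})+O(\eps^{m+1})$. The same holds for the actor. Hence
\[
\mathsf S_\eps(M):=\bigl(\mathsf d_{1/\eps}\mathsf G^{-1}\langle h,v^\eps_M\rangle,\ \mathsf d_{1/\eps}\mathsf G^{-1}\langle h,\mu^\eps_M\rangle\bigr)=\mathsf S_0(M)+O(\eps).
\]
A smooth function of $(\eps,M)$ that is $O(\eps^j)$ equals $\eps^j$ times a smooth function, so $\mathsf S_\eps$ is smooth at $\eps=0$. Define $\hat{\mathsf S}_N$ by the same formula with $v_T^N$ and $\mu_T^N$, setting it to zero if $\mathsf G^{-1}$ is undefined. The error bound follows from \eqref{rootN}.
\end{proof}

\section{Local Identifiability from the Limit Equations}\label{S:rank}

\begin{proposition}\label{rank}
Let Assumption \ref{A3} hold. For almost every encoding, the differential $D\mathsf S_0(M)$ is injective for almost every $M$.
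\end{proposition}

The control $Y^0$ and its iterated integrals solve differential equations that are analytic in $M$ and in the encoding, and the solutions exist on $[0,T]$ by linear growth. So the minors of $D\mathsf S_0$ are analytic on the connected set of all encodings and environments. By Fubini's theorem, it suffices to find one encoding and one $M$ at which $D\mathsf S_0$ is injective. We use small rewards and large inputs.

\subsection{Reduction to a Linear System}

For a function $Q$ on $\Xi$, let $\bar Q$ be its average over the actions and let $Q^\circ=Q-\bar Q$. We apply the same notation to $p$ as a function of $\xi$, so that $\bar p$ is a $q\times q$ stochastic matrix. Let $\pi$ and $\tilde\pi$ be the stationary laws of $\bar p$ and of $\gamma\bar p+(1-\gamma)\one\rho_0$.

Replace $r$ by $\lambda r$. At $\lambda=0$ we have $X^0=Y^0=0$, and the policy is uniform. Thus $Y^0/\lambda$ extends analytically to $\lambda=0$. If $A$ is invertible, its value there is $(A^{-1}Q,Z/|\mathcal A|)$, where $Q$ and $Z$ start at zero and solve
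\begin{equation}\label{linear}
\dot Q=\frac\alpha{|\mathcal A|}A\diag(\pi_x)\,(r+\gamma p\bar Q-Q),\qquad
\dot Z_{(x,a)}=\zeta_t\,\tilde\pi_x\,Q^\circ_{(x,a)} .
\end{equation}
An invertible linear map of a path acts invertibly on its $\Log$, and injectivity is an open condition. It is therefore enough that $(r,p)\mapsto(\Log Q,\Log Z)$ have an injective differential at one point, with $r\in\R^d$ unrestricted. In place of $r$ we use as a coordinate the solution $Q_*$ of $Q_*=r+\gamma p\bar Q_*$, and we put $e=Q_*-Q$.

Choose actions of equal nonzero norm. Choose states such that the numbers $\rho_0(x)|(x,a)|$ are distinct and no two inputs are proportional. Then multiply all inputs by a large number $R$. For $\xi\ne\xi'$, the pair $(w\cdot\xi,w\cdot\xi')$ has a bounded density, so
\[
\langle\sigma'(Rw\cdot\xi)\sigma'(Rw\cdot\xi'),\varrho_2\rangle=O(R^{-2}).
\]
Since $\varrho_2$ is radial, $R\langle\sigma'(Rw\cdot\xi)^2,\varrho_2\rangle$ tends to a positive constant divided by $|\xi|$. Therefore
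\[
\frac{\alpha A}{|\mathcal A|R}\longrightarrow\diag(\kappa_x),\qquad\text{with }\kappa_x>0\text{ proportional to }|(x,a)|.
\]
From now on we use the time $\tau=Rt\in[0,\tau_*]$, where $\tau_*=RT$. Then $\dot e=-L_Re$, and as $R\to\infty$ this equation converges to
\begin{equation}\label{limitlinear}
\dot e=-\Lambda(e-\gamma p\bar e),\qquad \Lambda=\diag(\lambda_x),\quad\lambda_x=\kappa_x\pi_x .
\end{equation}
The limit is exponentially stable by Gershgorin's theorem.

We argue by contradiction. Suppose that for a sequence $R\to\infty$ the differential annihilates a unit tangent vector at the base point chosen below. Write $\delta$ for the derivative along this vector, and pass to a subsequence on which the vectors converge. We will show that the limit is zero. Both $e$ and $\delta e$ are $O(\exp(-c\tau))$, uniformly in $R$. Since $\delta Q(\tau_*)=0$,
\begin{equation}\label{endpoint}
\delta Q_*=\delta e(\tau_*)=O(\exp(-c\tau_*)),\qquad \delta Q(\tau)=O(\exp(-c\tau))\quad(\tau\le\tau_*).
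\end{equation}
These bounds justify the passages to the limit in the integrals below.

\subsection{The Case of at Least Two Actions}

We take the base point $p(x'|\xi)=\rho_0(x')$, with $\bar Q_*=\one$ and with all entries of $Q_*^\circ$ nonzero. Here $\pi=\tilde\pi=\rho_0$, and the $\lambda_x$ are distinct. Differentiating the stationarity equations gives
\begin{equation}\label{pi}
\delta\pi=\rho_0\,\delta\bar p,\qquad\delta\tilde\pi=\gamma\,\delta\pi .
\end{equation}
For $m=2$, $\Log$ consists of the endpoint and the signed areas. Their variations vanish, so integration by parts shows that
\begin{equation}\label{sym}
\int_0^{\tau_*}\delta Q\,dQ^\top\quad\text{and}\quad\int_0^{\tau_*}\delta Z\,dZ^\top\quad\text{are symmetric.}
\end{equation}

\medskip\noindent\emph{Step 1: the actor's areas.} Let $\zeta=(1+\tau/R)^{-1}$ and $\varphi=\int_0^{\tau_*}\zeta=R\log(1+T)$. Multiply each coordinate $Z_\xi$, $\xi=(x,a)$, by a fixed constant, so that at the base point $Z_\xi(\tau)=\int_0^\tau\zeta\,Q_\xi^\circ/Q^\circ_{*,\xi}$. This differs from $\int_0^\tau\zeta$ by a function of total variation $O(1)$. Put
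\[
\theta_x=\frac{\delta\tilde\pi_x}{\tilde\pi_x},\qquad
G_\xi(\tau)=-\int_\tau^{\tau_*}\zeta\,\frac{\delta Q^\circ_\xi}{Q^\circ_{*,\xi}}=O(\exp(-c\tau)).
\]
Since $\delta Z(\tau_*)=0$, we have $\delta Z_\xi=\theta_x(Z_\xi-Z_\xi(\tau_*))+G_\xi$. At $\tau=0$ this gives $G_\xi(0)=\theta_xZ_\xi(\tau_*)$, so $\theta=O(1/\varphi)$. Moreover,
\[
\int_0^{\tau_*}\delta Z_\xi\,dZ_{\xi'}=-\theta_x\bigl(\tfrac12\varphi^2+O(\varphi)\bigr)+\int_0^{\tau_*}G_\xi\,dZ_{\xi'} .
\]
By \eqref{sym}, $(\theta_x-\theta_y)\varphi^2=O(1)$ for all states $x,y$. As $\sum_x\tilde\pi_x\theta_x=0$, it follows that $\theta=O(\varphi^{-2})$. Pass to a subsequence on which $\frac12\varphi^2\theta_x\to\theta^\infty_x$.

From now on all quantities denote their limits as $R\to\infty$. We have $\delta Q_*=0$, $G_\xi(0)=0$ and $\delta\tilde\pi=0$. By \eqref{pi}, $\delta\Lambda=0$. By \eqref{limitlinear},
\[
Q^\circ_\xi=Q^\circ_{*,\xi}\,(1-\exp(-\lambda_x\tau)).
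\]
Fix an action $a$ and write $G_x=G_{(x,a)}$. Let a hat denote the Laplace transform, and put $b_x=\hat G_x(0)-\theta^\infty_x$. The actor part of \eqref{sym} says that $b_x-\hat G_x(\lambda_y)$ is symmetric in $(x,y)$. The critic part, applied to $Q^\circ$, says that $\lambda_y^2\hat G_x(\lambda_y)$ is symmetric. Eliminating $\hat G_y(\lambda_x)$, we get
\begin{equation}\label{interp}
(\lambda_x^2-\lambda_y^2)\,\hat G_x(\lambda_y)=\lambda_x^2(b_x-b_y).
\end{equation}

\medskip\noindent\emph{Step 2: $\delta p^\circ=0$.} Let $\bar L=\Lambda(I-\gamma\one\rho_0)$, so that $\bar e(\tau)=\exp(-\tau\bar L)\one$. The vector $\one$ is cyclic for $\bar L$. Indeed, the span of the vectors $\bar L^j\one$ contains $\bar L\one=(1-\gamma)\Lambda\one$. It is then invariant under $\Lambda=\bar L+\gamma\Lambda\one\rho_0$. It contains $\one$, and the $\lambda_x$ are distinct, so it equals $\R^q$.

Let $\nu_x$ be row $(x,a)$ of $\delta p^\circ$. It satisfies $\nu_x\one=0$. Since $p^\circ=0$ and $\delta\Lambda=0$, equation \eqref{limitlinear} gives
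\[
\delta\dot Q^\circ_{(x,a)}=-\lambda_x\,\delta Q^\circ_{(x,a)}-\gamma\lambda_x\,\nu_x\bar e .
\]
With $\chi(u)=\det(u+\bar L)$, it follows that
\[
u\,\hat G_x(u)=-\frac{\gamma\lambda_x}{Q^\circ_{*,(x,a)}}\,\frac{\nu_x\adj(u+\bar L)\one}{(u+\lambda_x)\chi(u)} .
\]
The polynomial $\nu_x\adj(u+\bar L)\one$ has degree at most $q-2$, because $\nu_x\one=0$. The left side shows that it vanishes at $u=0$. Hence
\[
\hat G_x(u)=\frac{\Theta_x(u)}{(u+\lambda_x)\chi(u)},\qquad\deg\Theta_x\le q-3,
\]
where $\Theta_x=0$ if $q=2$. By \eqref{interp}, the polynomial $(\lambda_x-u)\Theta_x(u)$ takes the value $\lambda_x^2(b_x-b_y)\chi(\lambda_y)$ at $u=\lambda_y$. Its degree is at most $q-2$, so its divided difference at these $q$ points vanishes:
\[
\sum_y(b_x-b_y)\,\omega_y=0,\qquad\omega_y=\frac{\chi(\lambda_y)}{\prod_{j\ne y}(\lambda_y-\lambda_j)} .
\]
By Lagrange interpolation, $\sum_y\omega_y$ is the coefficient of $u^{q-1}$ in $\chi(u)-\prod_j(u-\lambda_j)$. This coefficient is $\operatorname{tr}\bar L+\sum_j\lambda_j>0$. So $b_x$ does not depend on $x$. Then $(\lambda_x-u)\Theta_x(u)$ has $q$ zeros, and $\Theta_x=0$. Thus $\nu_x(u+\bar L)^{-1}\one=0$ for all $u$, and cyclicity gives $\nu_x=0$. As $a$ was arbitrary, $\delta p^\circ=0$ and $\delta Q^\circ=0$.

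\medskip\noindent\emph{Step 3: $\delta\bar p=0$.} By \eqref{sym},
\[
\int_0^\infty\delta\bar Q_x\,dQ^\circ_{(y,a)}=\int_0^\infty\delta Q^\circ_{(y,a)}\,d\bar Q_x=0 .
\]
So the Laplace transform of $\delta\bar e$ vanishes at every $\lambda_y$. By \eqref{limitlinear}, this transform is
\[
\gamma\,(u+\bar L)^{-1}\Lambda\,\delta\bar p\,(u+\bar L)^{-1}\one .
\]
Each entry of $\delta\bar p\,\adj(u+\bar L)\one$ is thus a polynomial of degree less than $q$ with $q$ zeros. Cyclicity gives $\delta\bar p=0$. The limit vector $(\delta Q_*,\delta p)$ is zero, which is the required contradiction.

\subsection{The Case of One Action}

Label the states $1,\dots,q$. In place of $p$ we use the matrix $\Gamma=\diag(\pi)(I-\gamma p)$. The map $p\mapsto\Gamma$ has a smooth left inverse, because the row sums of $\Gamma$ are $(1-\gamma)\pi_x$. Its image lies in the hyperplane $\one^\top\Gamma\one=1-\gamma$. We normalize $(\delta Q_*,\delta\Gamma)$ to have unit length.

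Choose $\pi$ so that $\kappa_x\pi_x$ is proportional to $x$. Take the base point $Q_*=\one$, $p=(1-R^{-1})I+R^{-1}\one\pi$. After a constant change of the time unit, $L_R\to L=\diag(1,\dots,q)$. The variations $\delta L_R$ are bounded, so \eqref{endpoint} holds here too.

Put $e_0=1$. Since $de=-L_Re\,d\tau$, every environment satisfies
\[
\int_0^{\tau_*}e_j\bigl[(L_Re)_x\,de_y-(L_Re)_y\,de_x\bigr]=0,\qquad 0\le j\le q .
\]
This identity is linear in $L_R$. Its coefficients $\int e_je_i\,de_y$ are polynomials in $Q_*$ and in $\Log Q$, which now includes degree three. By \eqref{endpoint}, their variations tend to zero. We differentiate the identity and let $R\to\infty$. In the limit $e_j=\exp(-j\tau)$, and we obtain
\[
\Theta_x(y+j)=\Theta_y(x+j),\qquad\text{where now}\quad\Theta_x(u)=\sum_{i=1}^q\frac{(L^{-1}\delta L)_{xi}}{u+i}.
\]
For $x<q$ and $j<q$, this gives
\[
\Theta_{x+1}(y+j)=\Theta_y(x+1+j)=\Theta_x(y+j+1).
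\]
So $\Theta_{x+1}(u)-\Theta_x(u+1)$ vanishes at $u=1,\dots,2q-1$. Over the denominator $\prod_{i=1}^{q+1}(u+i)$, its numerator has degree at most $q<2q-1$. It therefore vanishes identically, and $\Theta_x(u)=\Theta_1(u+x-1)$. The poles of both $\Theta_1$ and $\Theta_q$ lie in $\{-1,\dots,-q\}$, so $\Theta_1(u)$ is a multiple of $1/(u+1)$. Hence $\delta L$ is a multiple of $L$, and $\delta\Gamma$ is a multiple of $\Gamma$. As $\one^\top\delta\Gamma\one=0$, we get $\delta\Gamma=0$. Together with $\delta Q_*=0$, this is a contradiction. Proposition \ref{rank} is proved. \qed

\section{Proof of Theorem \ref{main}}\label{S:main}

\subsection{The Lower Bounds}

We first show that the coefficients $v^{(j)},\mu^{(j)}$ with $j\le m-1$ are determined by an analytic map $\mathsf R$ from $\mathfrak M$ to a space of smaller dimension.

If $m=2$, take $\mathsf R(M)=Y^0_T$ and use \eqref{chen}, which holds for every smooth $h$. The actor's control sums to zero over the actions in each state. So $\mathsf R$ takes values in a space of dimension $2d-q<dq$.

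If $m=3$, the actor does not move. The reflection $(c,b)\mapsto(-c,-b)$ preserves $\varrho$ and changes the sign of $\phi$. It turns \eqref{flow} into the same system with $-\eps$ in place of $\eps$. Hence $Y^\eps=Y^{-\eps}=Y^0+O(\eps^2)$. By \eqref{chen}, $v^{(1)}$ and $v^{(2)}$ are determined by the endpoint and the signed areas of $Y^{0,\mathrm c}$. We take these as $\mathsf R$. Their number is $q(q+1)/2<q^2=dq$.

In both cases $\mathsf R$ has constant rank on an open set of full measure. Through each point $M$ of this set there is a submanifold $\mathcal N$ of positive dimension on which $\mathsf R$ is constant. We apply Lemma \ref{hellinger} with $n=m-1$. If $\beta\le\beta_*$, then $\eps^m\le N^{-1/2}$, so every point of $\mathcal N$ is confusable with $M$. This is statement 1. If $\beta>\beta_*$, then $\mathfrak r_N\to0$, and for large $N$ we can choose $M_N\in\mathcal N$ with $|M_N-M|=\mathfrak r_N$. Since $\eps^m\mathfrak r_N=N^{-1/2}$, statement 3 follows.

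\subsection{The Estimator}

Fix an encoding in general position for which Proposition \ref{rank} holds, and let $\beta>\beta_*$. By Proposition \ref{probe}, $\hat{\mathsf S}_N\to\mathsf S_0(M')$ in probability under every $M'$. Hence environments with different values of $\mathsf S_0$ are distinguishable.

Let $\mathcal Z$ be the set where $D\mathsf S_0$ is not injective. The area formula \cite[Theorem 3.2.3]{Fe} states that for measurable $\mathcal E\subset\mathfrak M$,
\[
\int_{\mathcal E}\sqrt{\det(D\mathsf S_0^\top D\mathsf S_0)}\,dM=\int\#\bigl(\mathcal E\cap\mathsf S_0^{-1}(y)\bigr)\,d\mathcal H^{dq}(y),
\]
where $\mathcal H^{dq}$ is Hausdorff measure. Taking $\mathcal E=\mathcal Z$ shows that $\mathsf S_0(\mathcal Z)$ is $\mathcal H^{dq}$-null. Taking $\mathcal E=\mathsf S_0^{-1}(\mathsf S_0(\mathcal Z))$ then shows that this set is Lebesgue null, because the integrand on the left is positive almost everywhere. For $M$ outside it, $D\mathsf S_0$ is injective at every point of the level set through $M$. That level set is therefore closed and discrete, which proves the first part of statement 2.

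By the smoothness of $\mathsf S_\eps$, there are a closed ball $\mathcal U$ around $M$ and $c>0$ such that
\[
|\mathsf S_\eps(M')-\mathsf S_\eps(M'')|\ge c\,|M'-M''|
\]
for $M',M''\in\mathcal U$ and small $\eps$. Let $\hat M_N$ be a measurable minimizer of $|\hat{\mathsf S}_N-\mathsf S_\eps(\cdot)|$ over $\mathcal U$. Then
\[
c\,|\hat M_N-M_N|\le2\,|\hat{\mathsf S}_N-\mathsf S_\eps(M_N)|=O_P(\mathfrak r_N)
\]
by Proposition \ref{probe}. This completes the proof. \qed

\section{Conclusion}

The exponent $\beta\in(\frac12,1)$ does not change the policy or the value function learned in the wide limit, but it decides what the trained weights disclose. Up to $\beta=\frac34$, the weights distinguish only those environments that the limit outputs distinguish. Beyond that value they determine a generic environment locally, provided the agent has a choice of actions. Without such a choice the threshold is $\frac56$.

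Several questions remain open. One is whether the isolated ambiguities allowed by Theorem \ref{main} really occur. Another is how the constants grow with the size of the state space. It would also be useful to find the thresholds for initial densities with a jump, where the edge of the support carries additional information, and for deep networks.

\appendix
\section{Auxiliary Lemmas}

We keep the truncation of Section \ref{SS:bounds}.

\begin{lemma}\label{stability}
Let $z_{k+1}=E_k(z_k)$, let $y$ be any point, and put $d_k=z_k-\Phi_{t_k}(y)$. Then
\begin{align*}
|d_k|&\le C\Bigl(|d_0|+\eps\max_{l\le k}|\Delta_l|+\frac\eps N\Bigr),\\
|d_k|&\le C\Bigl(|d_K|+\eps\max_{l\ge k}|\Delta_K-\Delta_l|+\frac\eps N\Bigr).
\end{align*}
The derivatives of $E$ and $E^{-1}$ of each positive order are bounded, and for every $j$,
\[
\|E-\Phi_T\|_{C^j}\le C_j\,\eps\Bigl(\max_{l\le K}|\Delta_l|+\frac1N\Bigr).
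\]
\end{lemma}

\begin{proof}
Comparing one step of $E_k$ with the flow gives
\[
d_{k+1}-d_k=\eps\nabla\phi(\Phi_{t_k}(y))(\Delta_{k+1}-\Delta_k)+O\bigl(|d_k|/N+\eps/N^2\bigr).
\]
The matrices $\nabla\phi(\Phi_{t_k}(y))$ are bounded and have increments $O(1/N)$. Summation by parts and Gr\"onwall's inequality, started from either end, give the first two bounds.

We have $\|E_k-\mathrm{id}\|_{C^j}\le C_j/N$, and the same holds for $E_k^{-1}$. The chain rule and Gr\"onwall's inequality then bound the derivatives of the partial compositions and of their inverses. Now differentiate the flow equation up to $j$ times in the initial point. The result is again a system that is linear in $\eps\dot Y^\eps$, and its coefficients have bounded derivatives on the region visited. Differentiating the recursion $z_{k+1}=E_k(z_k)$ gives exactly the corresponding discrete scheme, driven by $H_k$. The first bound, applied to this larger system with $d_0=0$, gives the $C^j$ estimate at time $t_K$. Passing from $t_K$ to $T$ costs $O(\eps/N)$.
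\end{proof}

The next lemma is the standard Poisson equation argument of stochastic approximation \cite{BMP}. Versions of it appear in \cite{LSW,GSS}.

\begin{lemma}\label{poisson}
Let $\mathsf P_\vartheta$ be transition matrices on a finite set, with entries bounded below and Lipschitz in $\vartheta$. Let $G(\vartheta,s,s')$ be bounded and Lipschitz in $\vartheta$, with stationary mean $\bar G(\vartheta)$. Suppose that $(\vartheta_k,s_k)$ is adapted, that $s_{k+1}$ has conditional law $\mathsf P_{\vartheta_k}(s_k,\cdot)$, and that $|\vartheta_{k+1}-\vartheta_k|\le C/N$. Then
\[
\E\max_{k\le K}\Bigl|\sum_{l<k}\bigl[G(\vartheta_l,s_l,s_{l+1})-\bar G(\vartheta_l)\bigr]\Bigr|\le C\sqrt N .
\]
\end{lemma}

\begin{proof}
Put $G_\vartheta(s)=\sum_{s'}\mathsf P_\vartheta(s,s')G(\vartheta,s,s')$, and let $\mathsf m_\vartheta$ be the stationary law. The function
\[
\psi_\vartheta=(I-\mathsf P_\vartheta+\one\mathsf m_\vartheta)^{-1}(G_\vartheta-\bar G(\vartheta))
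\]
is bounded and Lipschitz in $\vartheta$, and it solves $\psi_\vartheta-\mathsf P_\vartheta\psi_\vartheta=G_\vartheta-\bar G(\vartheta)$. Hence the $l$th summand is a bounded martingale difference plus $\psi_{\vartheta_l}(s_l)-\psi_{\vartheta_l}(s_{l+1})$. The latter terms telescope up to a total error $O(1)$. Doob's inequality bounds the martingale.
\end{proof}

\begin{lemma}\label{likelihood}
Let $y^1,\dots,y^N$ be independent with density $\varrho$. Let $u$ be a random smooth vector field, which may depend on the $y^i$ in any way, with $\|u\|_{C^j}=O_P(N^{-1/2})$ for every $j$. Then \eqref{loglik} is finite with probability tending to one, and it is $O_P(1)$.
\end{lemma}

\begin{proof}
Let $\mathsf r(y)$ be the distance from $y$ to the complement of $\mathcal O$. Since $\varrho$ vanishes to infinite order on the boundary, all negative moments of $\mathsf r(y^i)$ are finite. With probability tending to one, $\min_i\mathsf r(y^i)\ge N^{-1/4}\ge2\|u\|_{C^1}$. On this event, Taylor's formula and Assumption \ref{A2} show that for some fixed $L$ the $i$th summand is
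\[
\mathcal T_{y^i}u+O\bigl(\mathsf r(y^i)^{-L}\|u\|_{C^1}^2\bigr),\qquad
\mathcal T_yu=u(y)\cdot\nabla\log\varrho(y)+\dv u(y).
\]
The remainders sum to $O_P(1)$.

Take a ball containing the closure of $\mathcal O$, and take $j$ so large that the Sobolev space $H^j$ of this ball embeds in $C^1$. The $\mathcal T_{y^i}$ are independent, square integrable elements of the dual Hilbert space. They are centered, because $\int\dv(\varrho u')=0$ for every deterministic field $u'$. Thus $\E\|\sum_i\mathcal T_{y^i}\|^2\le CN$, and
\[
\Bigl|\sum_i\mathcal T_{y^i}u\Bigr|\le\Bigl\|\sum_i\mathcal T_{y^i}\Bigr\|\,\|u\|_{H^j}=O_P(1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ad} J. Adamczyk. Inferring transition dynamics from value functions. arXiv:2501.09081, 2025.
\bibitem{Ba} N. Batra. From optimal actions to world models: identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.
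\bibitem{BZ} G. Ben Arous and O. Zeitouni. Increasing propagation of chaos for mean field models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 1999.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Ch} K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.} 65, 1957.
\bibitem{Cr} G. E. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. \emph{J. Stat. Phys.} 90, 1998.
\bibitem{Fe} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{GSS} N. Georgoudios, J. Sirignano and K. Spiliopoulos. Scaling effects and uncertainty quantification in neural actor critic algorithms. arXiv:2601.17954, 2026.
\bibitem{GMT} M. Gl\"uckstad, N. Mu\c ca Cirone and J. Teichmann. Signature reconstruction from randomized signatures. arXiv:2502.03163, 2025.
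\bibitem{JW} P.-E. Jabin and Z. Wang. Mean field limit and propagation of chaos for Vlasov systems with bounded forces. \emph{J. Funct. Anal.} 271, 2016.
\bibitem{LSW} S. C.-H. Lam, J. Sirignano and Z. Wang. Weak convergence analysis of online neural actor-critic algorithms. arXiv:2403.16825, 2024.
\bibitem{Le} A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster and O. Richardson. Inverting the Bellman equation: from $Q$-values to world models. arXiv:2606.21173, 2026.
\bibitem{Loo} N. Loo, R. Hasani, M. Lechner, A. Amini and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. \emph{ICLR}, 2024. arXiv:2302.01428.
\bibitem{RABE} J. Richens, D. Abel, A. Bellot and T. Everitt. General agents contain world models. \emph{ICML}, 2025. arXiv:2506.01622.
\bibitem{SY} K. Spiliopoulos and J. Yu. Normalization effects on shallow neural networks and related asymptotic expansions. \emph{Foundations of Data Science} 3, 2021.
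\end{thebibliography}

\end{document}
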